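# A SHORT PROOF OF BOUNDED RELATIVE ERROR FOR CONDITIONAL IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of Ahn and Zheng's theorem that conditional importance sampling has bounded relative error for Gaussian expectations over dilated convex sets. The original proof combines a separate theorem on polyhedra with a limit analysis of rescaled domains. We replace both by a pointwise bound on the estimator and the volume of one inscribed cylinder. The smoothness and growth assumptions are unchanged. The proof applies when the Karush–Kuhn–Tucker multipliers are unique and, more generally, when the active gradients are nonzero and the chosen multipliers have maximal rank. This condition is implicit in the original argument, and we show that the theorem can fail without it. Under the same assumptions, the proof bounds the relative moments of every order.

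## 1 INTRODUCTION

We revisit the estimation of a Gaussian expectation over a convex set far from the origin. Such expectations include prices of deep-out-of-the-money Asian puts and probabilities of meeting tight deadlines along a route. Ahn and Zheng (2023a) estimate them by conditional importance sampling (CIS), which adapts the sampling distribution to the linearized constraints at the point of the set nearest the origin. Their main result, Theorem 2 of that paper, states that the relative error stays bounded when the set is dilated by a factor $r\to\infty$.

Their proof has two parts. The second moment is bounded by quoting a theorem on polyhedra from Ahn and Zheng (2023b). For the first moment, they make a nonlinear change of variables, split the active constraints into two classes, and identify the limit of the transformed domains in terms of gradients and Hessians. They then pass to the limit in the integral and construct an interior point of the limiting domain.

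The contribution of this paper is a proof that needs neither the polyhedral theorem nor a limiting domain. Once the sample is expressed through random variables that do not depend on $r$, completing a square bounds the estimator pointwise. A matching lower bound on its mean is the volume of a cylinder inside the target set times the smallest value of the integrand on it. Both bounds hold for all $r\ge1$.

One hypothesis has to be made explicit. Ahn and Zheng (2023a) refer to *the* Karush–Kuhn–Tucker (KKT) multipliers of the nearest-point problem. If these are unique, we assume nothing beyond their conditions. Otherwise the algorithm can depend on the choice of multipliers, and the theorem can be false. Condition (A4) below records what their proof uses in that case, so our proof covers every instance that theirs does.

Several ingredients come from earlier work. Localizing at the nearest point is the dominating-point method of Ney (1983). The two widths of our cylinder, $1/r$ and $1$, are familiar from Gaussian tail asymptotics (Breitung 1984) and underlie the change of variables in Ahn and Zheng (2023a). Correcting a tangent direction by a second-order inward displacement is standard in optimization (Bonnans and Shapiro 2000). Our last step proves a fact that Ahn and Zheng (2023a) attribute to Farkas' lemma without details; we use the usual nearest-point proof of the alternative of Gordan (1873). We know Ahn and Zheng (2023b) only through its summary in the conference paper, and claim no priority for the polyhedral estimates.

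Among recent studies, Ahn et al. (2026) use a similar parametrization of an exponential–Gaussian sampler for worst-case probabilities over Wasserstein balls. Wang et al. (2026) obtain nonasymptotic error bounds, on a high-probability event, for a mixture sampler when the boundary is smooth at the nearest point. These results concern other estimators, and we are not aware of another proof of the theorem considered here.

Section 2 sets out the assumptions, and Section 3 describes the estimator. Section 4 states and proves the theorem. Section 5, which the proof does not use, examines degenerate multipliers. Section 6 offers closing remarks.

## 2 PROBLEM FORMULATION

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and differentiable. Suppose that $\mathscr E=\{\mathbf x\mid f_i(\mathbf x)\le0,\ i=1,\dots,m\}$ has nonempty interior and that its point nearest the origin is the first coordinate vector $\mathbf e_1$. With $\mathscr E_r=r\mathscr E$ and $\mathbf X$ standard normal in $\mathbb R^n$, the quantity to be estimated is

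$$\alpha_r:=\mathsf E[h(\mathbf X)\mathbb 1_{\mathscr E_r}(\mathbf X)].$$

As in the original theorem, $h$ is positive and measurable, and there are $C>0$ and $\kappa\ge0$ such that

$$h(\mathbf x)/h(\mathbf y)\le Ce^{\kappa\|\mathbf x-\mathbf y\|}\quad\text{for all }\mathbf x,\mathbf y\in\mathbb R^n.\tag{1}$$

Write $\mathbf a_i=-\nabla f_i(\mathbf e_1)$, and let $I=\{i\mid f_i(\mathbf e_1)=0\}$ index the active constraints. Convexity gives

$$\mathbf a_i^\top(\mathbf x-r\mathbf e_1)\ge0\quad\text{for all }\mathbf x\in\mathscr E_r,\ i\in I.\tag{2}$$

A *multiplier vector* for the problem $\min_{\mathbf x\in\mathscr E}\|\mathbf x\|^2$ is a vector $\boldsymbol\eta\in[0,\infty)^m$ that vanishes outside $I$ and satisfies the KKT equation

$$\sum_{i\in I}\eta_i\mathbf a_i=2\mathbf e_1.\tag{3}$$

Its *rank* is the dimension of the span of $\{\mathbf a_i\mid\eta_i>0\}$. The algorithm takes one multiplier vector $\boldsymbol\eta$ as input, and we denote its rank by $s$. The conditions of Ahn and Zheng (2023a) are as follows.

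- (A1) Every $f_i$ is twice continuously differentiable near $\mathbf e_1$.
- (A2) The positive entries of $\boldsymbol\eta$ are $\eta_1,\dots,\eta_k$.
- (A3) The vectors $\mathbf a_1,\dots,\mathbf a_k$ span $S:=\mathbb R^s\times\{\mathbf 0\}$.

Conditions (A2) and (A3) are normalizations, arranged by relabeling and rotation. The original (A3) puts the matrix $(\mathbf e_1,-\mathbf a_1,\dots,-\mathbf a_k)$ in upper triangular form, which we read as row echelon form; we keep only its consequence for the span. The implicit condition mentioned in Section 1 is the following.

- (A4) We have $\mathbf a_i\ne\mathbf 0$ for all $i\in I$, and no multiplier vector has rank greater than $s$.

*Condition (A4) is automatic when the multiplier vector is unique.* The rank requirement is then trivial, and if $\mathbf a_i=\mathbf 0$ for some $i\in I$, increasing $\eta_i$ would give a second multiplier vector. More generally, the first requirement follows from Slater's condition, and the second can always be met by the choice of $\boldsymbol\eta$.

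**Definition 1** Unbiased estimators $Z_r$ of $\alpha_r$ have *bounded relative error* if $\limsup_{r\to\infty}\operatorname{Var}(Z_r)^{1/2}/\alpha_r<\infty$, or equivalently, if $\limsup_{r\to\infty}\mathsf E[Z_r^2]/\alpha_r^2<\infty$.

Volumes of subsets of $S$ and $S^\perp$ are measured within those spaces. A zero-dimensional space has volume one, so the cases $s=1$ and $s=n$ need no separate treatment.

## 3 THE CONDITIONAL IMPORTANCE SAMPLING ESTIMATOR

We now recall Algorithm 1 of Ahn and Zheng (2023a), applied to $\mathscr E_r$. Define

$$\Delta(y)=\{\mathbf z\in\mathbb R^{s-1}\mid\mathbf a_i^\top(y,\mathbf z,\mathbf 0)\ge0\text{ for all }i\in I\text{ with }\mathbf a_i\in S\},\qquad\nu=\operatorname{vol}(\Delta(1)).$$

The algorithm sets $x_1=r+Y/r$ with $Y$ standard exponential. It then draws $(x_2,\dots,x_s)$ uniformly from $\Delta(x_1-r)$ and takes the other coordinates to be independent standard normals. Since $\Delta(y)=y\Delta(1)$ for $y>0$, the sample can be written as

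$$\mathbf X_r=r\mathbf e_1+\mathbf V/r+\mathbf W,\qquad\mathbf V=Y\,(1,\mathbf U,\mathbf 0)\in S.$$

Here $\mathbf U$ is uniform on $\Delta(1)$, $\mathbf W$ is standard normal on $S^\perp$, and $Y,\mathbf U,\mathbf W$ are independent and do not depend on $r$. The output, denoted by $\widetilde Z(\mathscr E_r;h)$ in the original paper, is

$$Z_r=h(\mathbf X_r)\mathbb 1_{\mathscr E_r}(\mathbf X_r)L_r(\mathbf X_r),\qquad L_r(\mathbf x)=\frac{\nu\,(x_1-r)^{s-1}}{(2\pi)^{s/2}\,r}\,e^{r(x_1-r)-(x_1^2+\dots+x_s^2)/2},\tag{4}$$

where $L_r$ is the standard normal density divided by the density of $\mathbf X_r$.

For completeness, we check that the algorithm is well defined and unbiased. If $\mathbf z\in\Delta(1)$, the nonnegative numbers $\eta_i\mathbf a_i^\top(1,\mathbf z,\mathbf 0)$, $i\le k$, sum to $2$ by (3). As $\mathbf a_1,\dots,\mathbf a_k$ span $S$, the set $\Delta(1)$ is bounded, and so $\nu<\infty$. By (2) and (3), every $\mathbf x\in\mathscr E_r$ has $x_1\ge r$ and $(x_2,\dots,x_s)\in\Delta(x_1-r)$. Since $\mathscr E_r$ has positive volume, Fubini's theorem gives $\nu>0$. The same inclusion shows that the density of $\mathbf X_r$ is positive almost everywhere on $\mathscr E_r$. Hence $\mathsf E[Z_r]=\alpha_r$.

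## 4 BOUNDED RELATIVE ERROR FOR CONVEX EVENT SETS

The following result gives bounded relative error in a stronger, pointwise form.

**Theorem 1** Assume (1) and (A1) to (A3). Suppose that the multiplier vector is unique or, more generally, that (A4) holds. Then there is a constant $K<\infty$ such that

$$0\le Z_r/\alpha_r\le K\,Y^{s-1}e^{\kappa\|\mathbf W\|}\quad\text{for all }r\ge1.\tag{5}$$

Consequently, $\sup_{r\ge1}\mathsf E[Z_r^q]/\alpha_r^q<\infty$ for every $q\ge1$. In particular, $Z_r$ has bounded relative error.

*Proof of Theorem 1.* The right side of (5) has finite moments of all orders, because $Y$ is exponential and $\mathbf W$ is an independent Gaussian vector. It therefore suffices to prove (5). We compare both $Z_r$ and $\alpha_r$ with

$$\mu_r:=h(r\mathbf e_1)\,r^{-s}e^{-r^2/2}.$$

**Step 1: a pointwise upper bound.** The squares of the first $s$ coordinates of $\mathbf X_r$ sum to $r^2+2Y+\|\mathbf V/r\|^2$. Thus (4) becomes

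$$Z_r=\frac{\nu\mu_r}{(2\pi)^{s/2}}\,Y^{s-1}e^{-\|\mathbf V/r\|^2/2}\,\frac{h(\mathbf X_r)}{h(r\mathbf e_1)}\,\mathbb 1_{\mathscr E_r}(\mathbf X_r).\tag{6}$$

By (1), $h(\mathbf X_r)/h(r\mathbf e_1)\le Ce^{\kappa\|\mathbf V/r\|+\kappa\|\mathbf W\|}$. Since $\kappa t-t^2/2\le\kappa^2/2$ for all real $t$,

$$Z_r\le C\nu e^{\kappa^2/2}\,\mu_r\,Y^{s-1}e^{\kappa\|\mathbf W\|}.\tag{7}$$

**Step 2: an inscribed cylinder.** By (A1), there are $M>0$ and $\delta\in(0,1]$ such that, whenever $\|\mathbf d\|\le\delta$, we have $f_i(\mathbf e_1+\mathbf d)\le-\mathbf a_i^\top\mathbf d+M\|\mathbf d\|^2$ for $i\in I$ and $f_i(\mathbf e_1+\mathbf d)<0$ for $i\notin I$. Hence

$$\|\mathbf d\|\le\delta\ \text{ and }\ \mathbf a_i^\top\mathbf d\ge M\|\mathbf d\|^2\text{ for all }i\in I\quad\Longrightarrow\quad\mathbf e_1+\mathbf d\in\mathscr E.\tag{8}$$

Let $\mathbf e_1+\mathbf p$ be an interior point of $\mathscr E$. For $i\in I$, inequality (2) and $\mathbf a_i\ne\mathbf 0$ give $\mathbf a_i^\top\mathbf p>0$. After scaling $\mathbf p$ down, we have $\|\mathbf p\|<\delta$ and $\mathbf a_i^\top\mathbf p>M\|\mathbf p\|^2$ for all $i\in I$. By continuity, there is $\rho>0$ such that $\|\mathbf v-\mathbf p\|\le\rho$ and $\|\mathbf w\|\le\rho$ imply

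$$\|\mathbf v\|+\|\mathbf w\|\le\delta\quad\text{and}\quad\mathbf a_i^\top\mathbf v\ge M(\|\mathbf v\|+\|\mathbf w\|)^2\text{ for all }i\in I.\tag{9}$$

Define the cone

$$F=\{\mathbf w\in S^\perp\mid\mathbf a_i^\top\mathbf w\ge0\text{ for all }i\in I\}.$$

Let $A=\{\mathbf u\in S\mid\|\mathbf u\|\le\rho\}$ and $B=\{\mathbf w\in F\mid\|\mathbf w\|\le\rho\}$. For $r\ge1$, the cylinder

$$\mathscr Q_r=\{r\mathbf e_1+\mathbf v/r+\mathbf w\mid\mathbf v\in\mathbf p+A,\ \mathbf w\in B\}$$

is a translate of the orthogonal product of $A/r$ and $B$, so its volume is $r^{-s}\operatorname{vol}(A)\operatorname{vol}(B)$.

A point $\mathbf x\in\mathscr Q_r$ equals $r(\mathbf e_1+\mathbf d)$ with $\mathbf d=\mathbf v/r^2+\mathbf w/r$. Using (9), $r\ge1$ and $\mathbf w\in F$, we obtain

$$\|\mathbf d\|\le\frac{\|\mathbf v\|+\|\mathbf w\|}{r}\le\delta,\qquad\mathbf a_i^\top\mathbf d\ge\frac{\mathbf a_i^\top\mathbf v}{r^2}\ge M\|\mathbf d\|^2\quad(i\in I).$$

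Therefore $\mathscr Q_r\subseteq\mathscr E_r$ by (8). Moreover, $\|\mathbf x-r\mathbf e_1\|\le1$ and $w_1=0$, so

$$h(\mathbf x)\ge\frac{h(r\mathbf e_1)}{Ce^{\kappa}},\qquad\|\mathbf x\|^2=r^2+2v_1+\|\mathbf x-r\mathbf e_1\|^2\le r^2+3.$$

Integrating $h$ against the normal density over $\mathscr Q_r$ alone gives

$$\alpha_r\ge\frac{\operatorname{vol}(A)\operatorname{vol}(B)}{(2\pi)^{n/2}\,C\,e^{\kappa+3/2}}\;\mu_r.\tag{10}$$

**Step 3: the cylinder has positive volume.** Clearly $\operatorname{vol}(A)>0$. To get $\operatorname{vol}(B)>0$, we show that the cone $F$ has an interior point in $S^\perp$. Only the indices in $J=\{j\in I\mid\mathbf a_j\notin S\}$ restrict $F$, so we may assume $J\ne\emptyset$.

Project the vectors $\mathbf a_j$, $j\in J$, orthogonally onto $S^\perp$, and let $\mathbf w$ be the shortest vector in the convex hull of the projections. Minimality gives $\mathbf a_j^\top\mathbf w\ge\|\mathbf w\|^2$ for all $j\in J$. Thus $\mathbf w$ is the required interior point unless $\mathbf w=\mathbf 0$.

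If $\mathbf w=\mathbf 0$, some convex combination $\sum_{j\in J}\lambda_j\mathbf a_j$ lies in $S$. By (A3), it equals $-\sum_{i\le k}\lambda_i\mathbf a_i$ for some real $\lambda_1,\dots,\lambda_k$. Set the other entries of $\boldsymbol\lambda$ to zero. For small $\varepsilon>0$, the vector $\boldsymbol\eta+\varepsilon\boldsymbol\lambda$ is then a multiplier vector that is positive at $1,\dots,k$ and at some $j\in J$. Its rank exceeds $s$, contrary to (A4).

The constant in (10) is therefore positive, and dividing (7) by (10) proves (5). □

The moment bounds in Theorem 1 say that $Z_r$ has bounded relative moments of every order in the sense of L'Ecuyer et al. (2010). Also, (7) and (10) show that $\alpha_r$ lies between two positive multiples of $\mu_r$ for all $r\ge1$. For affine constraints satisfying (A4), they recover both estimates of the polyhedral result quoted as Theorem 1 in Ahn and Zheng (2023a).

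## 5 RELATIVE ERROR UNDER DEGENERATE MULTIPLIERS

This section explains why (A4) does not weaken the original result.

**Its use in the original proof.** To construct an interior point of their limiting domain, Ahn and Zheng (2023a) divide by $|\mathbf a_i^\top(1,\mathbf z,\mathbf 0)|$, for a suitable $\mathbf z$ and every $i\in I$ with $\mathbf a_i\in S$. This requires all active gradients to be nonzero. They also take an interior point of a set $\widetilde{\mathscr D}$, which is our cone $F$, and this requires maximal rank. Indeed, for any multiplier vector $\boldsymbol\eta'$ and any $\mathbf w\in F$, the nonnegative terms $\eta_i'\mathbf a_i^\top\mathbf w$ sum to $2w_1=0$. If $F$ has an interior point in $S^\perp$, each $\mathbf a_i$ with $\eta_i'>0$ is thus orthogonal to $S^\perp$, so $\boldsymbol\eta'$ has rank at most $s$.

**What happens without it.** The next result applies to every choice of multipliers and allows vanishing gradients.

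**Proposition 1** Assume (1) and (A1) to (A3), and let $\pi_r=\mathsf P(\mathbf X_r\in\mathscr E_r)$. Then $Z_r$ has bounded relative error if and only if $\liminf_{r\to\infty}\pi_r>0$. If some multiplier vector has rank greater than $s$, then $\pi_r\to0$ and the relative error tends to infinity.

*Proof of Proposition 1.* The Cauchy–Schwarz inequality gives $\mathsf E[Z_r^2]/\alpha_r^2\ge1/\pi_r$, which proves necessity. Conversely, (1) and (6) give $Z_r\ge\mu_rG\,\mathbb 1_{\mathscr E_r}(\mathbf X_r)$ for $r\ge1$, where

$$G=\nu(2\pi)^{-s/2}C^{-1}\,Y^{s-1}e^{-\|\mathbf V\|^2/2-\kappa\|\mathbf V\|-\kappa\|\mathbf W\|}$$

is almost surely positive and does not depend on $r$. If $\pi_r\ge2\varepsilon>0$ for all large $r$, choose $g>0$ with $\mathsf P(G<g)\le\varepsilon$. Then $\alpha_r\ge g\varepsilon\mu_r$ for all large $r$. Sufficiency follows from (7), whose proof did not use (A4).

Finally, a multiplier vector $\boldsymbol\eta'$ of rank greater than $s$ has $\eta_j'>0$ for some $j$ with $\mathbf a_j\notin S$. When $\mathbf X_r\in\mathscr E_r$, (2) and the KKT equation for $\boldsymbol\eta'$ yield $0\le\eta_j'\mathbf a_j^\top(\mathbf V/r+\mathbf W)\le2Y/r$. Hence

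$$\pi_r\le\mathsf P\big(r\,|\mathbf a_j^\top\mathbf W|\le2Y/\eta_j'+|\mathbf a_j^\top\mathbf V|\big)\to0,$$

because $\mathbf a_j^\top\mathbf W\ne0$ almost surely. □

Thus, when the active gradients are nonzero, Theorem 1 covers exactly the choices of multipliers for which the relative error is bounded. The last argument, with $\boldsymbol\eta'=\boldsymbol\eta$, also justifies our reading of (A3). If one of $\mathbf a_1,\dots,\mathbf a_k$ lay outside $S$, the relative error would diverge even if the sampler were well defined.

Neither requirement in (A4) can be deleted, as two descriptions of the wedge $\mathscr E=\{\mathbf x\in\mathbb R^2\mid x_1-1\ge|x_2|\}$ show. Take $h\equiv1$ in both.

**Example 1** Let $f_1=1-x_1$, $f_2=1-x_1+x_2$ and $f_3=1-x_1-x_2$. All gradients are nonzero, and $\boldsymbol\eta=(2,0,0)$ satisfies (A1) to (A3) with $s=1$. The multiplier vector $(0,1,1)$ has rank two, so the relative error for $\boldsymbol\eta$ diverges by Proposition 1.

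**Example 2** Let $f_1=1-x_1$ and $f_2=(1-x_1+x_2)_+^3+(1-x_1-x_2)_+^3$, where $t_+=\max\{t,0\}$. Both functions are convex and twice continuously differentiable, and $\mathbf a_2=\mathbf 0$. The multiplier vectors are $(2,t)$ with $t\ge0$, and all have rank one. Each gives the estimator of Example 1, whose relative error diverges.

## 6 CONCLUSION

We have derived the bounded relative error of CIS from a pointwise inequality and an inscribed cylinder. The assumptions are those of Ahn and Zheng (2023a), including the nondegeneracy that their proof uses and that unique multipliers guarantee. In practice, when several multiplier vectors exist, the algorithm should be run with one of maximal rank. Two questions remain. First, our constant $K$ depends on the dimension and on the local shape of the set, and we have not tried to optimize it. Second, when an active gradient vanishes, it would be useful to turn the criterion of Proposition 1 into a condition that can be checked directly from the constraints.
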